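# Towards a Rate-Free Convergence Proof for Bilevel Optimization with Non-convex Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-Level Optimization (BLO) problems are often solved by replacing the follower with finitely many gradient steps. Liu, Liu, Zeng and Zhang (2021) justified this replacement for a class of non-convex followers, by optimizing the initialization and taking the worst leader objective along the trajectory. Their proof rests on a residual rate that is uniform over all trajectories. In this work, we prove their main theorem at full strength without any rate or uniform estimate. The approximate objectives increase with the horizon, so we can take the limit of the initial data first and then study a single infinite trajectory. All we need to know about a gradient step is that it is continuous, fixes stationary points and strictly improves every other point. Convergence of solutions and of optimal values then follow from one chain of inequalities. As a byproduct, the last inner iterate recovers an optimal follower response.

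## 1 Introduction

In Bi-Level Optimization (BLO), a leader solves an Upper-Level (UL) problem constrained by the solutions of a follower's Lower-Level (LL) problem. Hyperparameter optimization and meta learning are typical instances [3]. Explicit gradient methods replace the LL problem by $K$ steps of an iterative solver. This raises the question of whether the resulting problems recover the original one as $K\to\infty$.

**Explicit Gradient Methods for BLOs.** Franceschi et al. [3] answered this question for followers with a unique solution, and Liu et al. [4] treated convex followers with several solutions. Both analyses ask the LL solver to converge uniformly in the UL variable.

**Non-convex Followers.** The closest work is that of Liu, Liu, Zeng and Zhang [1], who introduced the Initialization Auxiliary and Pessimistic Trajectory Truncated Gradient Method (IAPTT-GM). Their main result, [1, Theorem 3.1], is the theorem reproved here. Their sequel [2] covers further dynamics and bases the truncation on the same uniform residual property. Arbel and Mairal [5] model the follower by a map that returns a critical point and fixes every critical point. Bolte et al. [6] show that optimizing the initialization against the last iterate alone essentially removes the LL constraint. Zhang and Razaviyayn [7] study the complexity of finite unrolling, again measuring LL accuracy by the best residual.

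**Qualitative Convergence Arguments.** Two classical ideas guide our proof. Minimization over a compact set commutes with increasing limits of continuous functions, as in Dini's theorem and monotone epi-convergence [8, Chapter 7]. Also, a continuous descent method has only stationary limit points, by the argument of Zangwill [9]. We write out the few lines needed from each.

### 1.1 Our Motivations and Contributions

The proof in [1] looks for a nearly stationary point on each optimal trajectory. Since that trajectory changes with $K$, the search needs an estimate valid for all initial data at once. The proof therefore compares residuals at different step sizes, sums a sufficient-decrease inequality to obtain a uniform $O(K^{-1/2})$ bound, and selects an iterate of smallest residual. A further argument by contradiction treats the optimal values.

We reverse the order of the limits. A bound on the maximum of the UL objective over $K$ iterates also bounds its value at each fixed iterate. For a fixed index, this bound passes to the limit by continuity alone. Only one trajectory then remains, so no uniformity is needed. Our contributions are the following.

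- We give a short, self-contained proof of both assertions of [1, Theorem 3.1], under the same assumptions and for the same range of variable step sizes. To our knowledge, the reduction to one trajectory has not been used for this theorem before.
- We show that the last LL iterate recovers an optimal follower response, and that the step sizes may depend on the horizon.
- We give one-dimensional examples that show what each step of the proof requires.

## 2 The Algorithmic Framework

We recall the construction of [1]. For nonempty convex compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$, the BLO problem is

$$
\min_{x\in\mathcal X,\;y}F(x,y)\quad\text{s.t.}\quad y\in\mathcal S(x):=\operatorname*{argmin}_{u\in\mathcal Y}f(x,u). \tag{1}
$$

The leader thus minimizes $\varphi(x):=\inf_{y\in\mathcal S(x)}F(x,y)$ over $\mathcal X$. The LL stationary points, at which $-\nabla_y f$ lies in the normal cone of $\mathcal Y$, form the set

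$$
\hat{\mathcal S}(x):=\{y\in\mathcal Y:\ \langle\nabla_y f(x,y),u-y\rangle\ge0\ \text{ for all }u\in\mathcal Y\}.
$$

### 2.1 Initialization Auxiliary

Write $T_\alpha(x,y):=\mathtt{Proj}_{\mathcal Y}\big(y-\alpha\nabla_y f(x,y)\big)$ for one projected gradient step. Given step sizes $\{\alpha_k\}_{k\ge0}$, the trajectory starting from $z\in\mathcal Y$ is

$$
y_0(x,z)=z,\qquad y_{k+1}(x,z)=T_{\alpha_k}\big(x,y_k(x,z)\big). \tag{2}
$$

The leader chooses $z$ as well as $x$.

### 2.2 Pessimistic Trajectory Truncation

At horizon $K\ge1$, the leader pays the largest UL value among the first $K$ iterates:

$$
v_K:=\inf_{x\in\mathcal X,\,z\in\mathcal Y}\varphi_K(x,z),\qquad \varphi_K(x,z):=\max_{1\le k\le K}F\big(x,y_k(x,z)\big). \tag{3}
$$

In particular, $\varphi_K\le\varphi_{K+1}$.

## 3 Theoretical Investigations

This section states the convergence results, and the Appendix contains their complete proofs. A limit point always means the limit of a subsequence.

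### 3.1 Convergence Analysis for BLO with Non-convex Followers

Our standing hypotheses are those of [1, Assumption 3.1].

**Assumption 3.1.**

1. Both $F$ and $f$ are continuous on $\mathbb R^n\times\mathbb R^m$.
2. The gradient $\nabla f$ is continuous, and $\nabla_y f(x,\cdot)$ is $L_f$-Lipschitz for each $x\in\mathcal X$.
3. The sets $\mathcal X$ and $\mathcal Y$ are compact and convex.
4. We have $\mathcal S(x)\ne\emptyset$ for each $x\in\mathcal X$.
5. Every minimizer $(\bar x,\bar y)$ of $F$ over $\{(x,y):x\in\mathcal X,\ y\in\hat{\mathcal S}(x)\}$ satisfies $\bar y\in\mathcal S(\bar x)$.

Beyond calculus and compactness, we use only the projection theorem [10, Chapter 6]. It says that $\mathtt{Proj}_{\mathcal Y}$ is continuous and that $\mathtt{Proj}_{\mathcal Y}(q)$ is the unique $p\in\mathcal Y$ satisfying

$$
\langle p-q,u-p\rangle\ge0\quad\text{for all }u\in\mathcal Y. \tag{4}
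$$

Hence $T_\alpha(x,y)$ is jointly continuous in $(\alpha,x,y)$. Each $y_k$ is therefore continuous, and the infimum in Eq. (3) is attained. The one further property of the dynamics that we need is the following standard alternative.

**Lemma 3.1.** *Let $x\in\mathcal X$, $y\in\mathcal Y$ and $0<\alpha<2/L_f$. If $y\in\hat{\mathcal S}(x)$, then $T_\alpha(x,y)=y$. Otherwise, $f(x,T_\alpha(x,y))<f(x,y)$. In particular, $\mathcal S(x)\subset\hat{\mathcal S}(x)$.*

We can now state the main theorem.

**Theorem 3.1** ([1, Theorem 3.1]). *Suppose that $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,2/L_f)$ for all $k$, and let $(x_K,z_K)$ minimize $\varphi_K$ over $\mathcal X\times\mathcal Y$. Then:*

1. *every limit point $\bar x$ of $\{x_K\}$ belongs to $\operatorname{argmin}_{x\in\mathcal X}\varphi(x)$;*
2. *$v_K\to\inf_{x\in\mathcal X}\varphi(x)$ as $K\to\infty$.*

The proof has three steps. First, $F\le\lim_K v_K$ at every iterate $k\ge1$ of the trajectory started from a limit point of $(x_K,z_K)$. Second, this one trajectory has a stationary limit point. Third, no stationary pair has UL value below $\lim_K v_K$, so Assumption 3.1(5) applies to the pair just found.

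The bound in the third step comes from initializing at a stationary point. This observation is due to [1, Lemma 3.2], and we rederive it. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs of Theorem 3.1.*

| Ingredient | Proof in [1] | Present proof |
|---|---|---|
| Stationary points are fixed | used | used |
| Decrease of $f$ in one step | its size is used | only its sign is used |
| Comparison of residuals across step sizes | imported from [10] | not needed |
| Telescoping sum and uniform rate | used | not needed |
| Selection of a best iterate for each $K$ | used | not needed |
| Convergence of optimal values | separate contradiction argument | same inequality as assertion 1 |

### 3.2 Further Theoretical Findings

The results of this part are not needed for Theorem 3.1. The proof in [1] obtains a follower response from an iterate of smallest residual. Comparison with the limiting trajectory shows that the last iterate also works.

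**Theorem 3.2.** *In the setting of Theorem 3.1, every limit point of $\{(x_K,y_K(x_K,z_K))\}$ is an optimal pair for Eq. (1).*

In Eq. (2), as in [1], one sequence of step sizes serves all horizons. This restriction can be removed.

**Theorem 3.3.** *Both conclusions of Theorem 3.1 remain true if each $\varphi_K$ is formed with its own step sizes $\alpha_{0,K},\dots,\alpha_{K-1,K}$, all in a fixed interval $[\underline\alpha,\overline\alpha]\subset(0,2/L_f)$.*

**Remark 3.1.** Steps 1 and 3 of the proof of Theorem 3.1 apply unchanged to any continuous maps $y_k:\mathcal X\times\mathcal Y\to\mathcal Y$ that satisfy $y_k(x,z)=z$ for $z\in\hat{\mathcal S}(x)$. For such a solver, it suffices to check that each individual trajectory has a limit point in $\hat{\mathcal S}(x)$.

## 4 Illustrative Examples

In these examples $\mathcal X$ is a single point, which we omit from the notation, and $L_f=1$.

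**Step 1 needs the maximum.** Take $\mathcal Y=[0,1]$, $f(y)=-y^2/2$, $F(y)=(y-2/3)^2$ and $\alpha_k=1$. Then $y_k(z)=\min\{1,2^kz\}$, $\hat{\mathcal S}=\{0,1\}$ and $\mathcal S=\{1\}$. Assumption 3.1 holds, and the BLO value is $1/9$.

Minimizing $F(y_K(z))$ alone gives the wrong value $0$, at $z_K=2^{1-K}/3$. These points tend to $0$, and $F=4/9$ along the trajectory from $0$. So the limiting trajectory does not inherit the bound. With the maximum, a value below $1/9$ would require $y_1>1/3$, which forces $y_3=1$. Thus $v_K=1/9$ for all $K\ge3$.

**Step 2 needs strict descent.** Take $\mathcal Y=[-1,1]$, $f(y)=y^2/2$, $F(y)=-y^2$ and the excluded step size $\alpha_k=2$. Then $y_k(z)=(-1)^kz$ and $v_K=-1$, whereas the BLO value is $0$.

**Step 3 needs Assumption 3.1(5).** In the first example, replace $F$ by $F(y)=y$. The stationary point $0$ gives $v_K=0$, whereas the BLO value is $1$.

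## 5 Conclusion

The approximate problems behind IAPTT-GM converge because their objectives increase with the horizon and the LL solver is a continuous descent method. Taking the limit of the initial data first reduces the analysis to one trajectory and removes the uniform residual estimate from the proof.

## Appendix

Section A is the entire proof of the main theorem. Section B proves the two additional results.

## A Proof of results in Section 3.1

### A.1 Proof of Lemma 3.1

Put $g=\nabla_y f(x,y)$ and $p=T_\alpha(x,y)$. By Eq. (4) with $q=y-\alpha g$, we have $p=y$ if and only if $y\in\hat{\mathcal S}(x)$.

Suppose that $p\ne y$. Taking $u=y$ in Eq. (4) gives $\langle g,p-y\rangle\le-\|p-y\|^2/\alpha$. Integrating the Lipschitz gradient along the segment from $y$ to $p$, we obtain

$$
f(x,p)-f(x,y)\le\langle g,p-y\rangle+\frac{L_f}{2}\|p-y\|^2\le\Big(\frac{L_f}{2}-\frac1\alpha\Big)\|p-y\|^2<0 .
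$$

A point of $\mathcal S(x)$ admits no such decrease, so it is stationary. ∎

### A.2 Proof of Theorem 3.1

Let $\hat v:=\inf\{F(x,y):x\in\mathcal X,\ y\in\hat{\mathcal S}(x)\}$. Since $\varphi_K\le\varphi_{K+1}$, the values $v_K$ increase to a limit $v$. By Lemma 3.1, $\varphi_K(x,y)=F(x,y)$ for $y\in\hat{\mathcal S}(x)$, and $\mathcal S(x)\subset\hat{\mathcal S}(x)$. Hence

$$
v\le\hat v\le\inf_{\mathcal X}\varphi. \tag{5}
$$

*Step 1: pass to one trajectory.* Let $\bar x$ be any limit point of $\{x_K\}$; one exists by compactness. Choose a subsequence along which $(x_K,z_K)\to(\bar x,\bar z)$, and put $w_k:=y_k(\bar x,\bar z)$. For fixed $k\ge1$ and all $K\ge k$, we have $F(x_K,y_k(x_K,z_K))\le v_K$. Continuity of $F$ and $y_k$ gives

$$
F(\bar x,w_k)\le v\qquad\text{for every }k\ge1. \tag{6}
$$

*Step 2: find a stationary limit point.* Let $(\bar y,a)$ be a limit point of $\{(w_k,\alpha_k)\}$ in the compact set $\mathcal Y\times[\underline\alpha,\overline\alpha]$. Since $w_{k+1}=T_{\alpha_k}(\bar x,w_k)$, both $\bar y$ and $T_a(\bar x,\bar y)$ are limit points of $\{w_k\}$. The sequence $f(\bar x,w_k)$ is nonincreasing by Lemma 3.1, so

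$$
f(\bar x,\bar y)=\lim_{k\to\infty}f(\bar x,w_k)=f\big(\bar x,T_a(\bar x,\bar y)\big). \tag{7}
$$

Lemma 3.1 now forces $\bar y\in\hat{\mathcal S}(\bar x)$.

*Step 3: compare values.* The definition of $\hat v$ and Eqs. (6) and (5) give

$$
\hat v\le F(\bar x,\bar y)\le v\le\hat v .
$$

Thus $(\bar x,\bar y)$ minimizes $F$ over the stationary pairs, and $\bar y\in\mathcal S(\bar x)$ by Assumption 3.1(5). Therefore

$$
\inf_{\mathcal X}\varphi\le\varphi(\bar x)\le F(\bar x,\bar y)=v\le\inf_{\mathcal X}\varphi .
$$

Equality holds throughout, which proves both assertions. ∎

## B Proof of results in Section 3.2

### B.1 Proof of Theorem 3.2

Let $(x_K,y_K(x_K,z_K))\to(\bar x,\tilde y)$ along a subsequence, refined so that $z_K\to\bar z$. Construct $\{w_k\}$ and $\bar y\in\mathcal S(\bar x)$ as in Section A.2. For $K\ge k$, Lemma 3.1 gives

$$
f\big(x_K,y_K(x_K,z_K)\big)\le f\big(x_K,y_k(x_K,z_K)\big).
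$$

Letting $K\to\infty$ along the subsequence yields $f(\bar x,\tilde y)\le f(\bar x,w_k)$ for every $k$. By Eq. (7), $f(\bar x,\tilde y)\le f(\bar x,\bar y)$, so $\tilde y\in\mathcal S(\bar x)$. Finally, $F(x_K,y_K(x_K,z_K))\le v_K$ gives $F(\bar x,\tilde y)\le\inf_{\mathcal X}\varphi$. ∎

### B.2 Proof of Theorem 3.3

Lemma 3.1 still gives $v_K\le\hat v\le\inf_{\mathcal X}\varphi$. Take any subsequence of horizons. By compactness and diagonal extraction, it has a further subsequence along which

$$
(x_K,z_K)\to(\bar x,\bar z),\qquad v_K\to v,\qquad \alpha_{k,K}\to\alpha_k\in[\underline\alpha,\overline\alpha]\ \text{ for each }k .
$$

Let $\{w_k\}$ be the trajectory from $(\bar x,\bar z)$ with the limiting step sizes $\alpha_k$. By joint continuity of $T$ and induction on $k$, the $k$-th iterate from $(x_K,z_K)$ at horizon $K$ tends to $w_k$. Hence Eqs. (5) and (6) hold, and Steps 2 and 3 of Section A.2 give $\varphi(\bar x)=v=\inf_{\mathcal X}\varphi$. Since the first subsequence was arbitrary, both conclusions follow. ∎
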